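# Concavity Certification for Bias Alleviation: Minimax Bounds for Concave Action Values under Dependent Critic Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Value activation reduces estimation bias by replacing the maximum of a critic with a weighted average of its values. We study how much of the bias any operator can remove in one backup. We assume that the true action-value function is continuous, concave and $[0,1]$-valued on a $d$-dimensional convex body. The critic's errors may be arbitrarily dependent, and only their tail at each fixed action is controlled.

For tails $2\exp(-(t/\sigma)^\alpha)$, we prove that the minimax error on the cube has order $\min\{1,\sigma d^{\min(1,1/\alpha)}\}$. This holds up to constants for $\alpha>1$ and up to powers of $\log d$ for $\alpha\le1$. Softmax attains the rate when $\alpha\ge1$. For $\alpha<1$, the best non-decreasing activation has error of order $\min\{1,d\sigma^\alpha\}$, and the minimax rate is attained by a new operator that tests concave candidates at a sequence of temperatures.

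If only the mean squared error is bounded, by $\sigma^2$, the minimax error on the cube tends to zero exactly when $d\sigma\to0$. Activations need $d/\log(1/\sigma)\to0$. The results are statistical and make no claim about running time.

## Highlights

For concave action values and arbitrarily dependent critic errors:

- The minimax error on the cube is determined, up to logarithms of $d$, for every tail exponent $\alpha>0$.
- Softmax is optimal there among all operators, up to constants, when $\alpha>1$.
- Every activation is suboptimal when $\alpha<1$.
- Under a mean squared error bound, the critical noise level on the cube is of order $1/d$.

## 1. Introduction

Actor-critic methods for continuous control build their targets from an estimate of $\max_aQ(s,a)$. Maximizing a learned critic selects its favorable errors, so the target is too large. Taking the smaller of two critics (Fujimoto et al., 2018) can make it too small.

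Lyu et al. (2021) proposed to weight the critic's values by an arbitrary non-decreasing *activation*, extending the softmax target of Pan et al. (2020). They bounded the distance between the weighted average and the maximum of the same function, and found experimentally that the best activation depends on the task. This leaves two questions. How close can one get to the *true* maximum from an inaccurate critic? And can an activation get that close?

We answer both for action values that are concave in the action. Concavity holds in convex control problems and is built into the architectures of Gu et al. (2016) and Amos et al. (2017). Some shape restriction is necessary, since otherwise a narrow true peak cannot be distinguished from a narrow error. A function approximator couples its errors in unknown ways, so we assume nothing about their joint distribution.

Table 1 gives the results. Entries are capped at 1, and constants depend only on $\alpha$ or $p$. The lower bounds in the middle column are for the cube $[-1,1]^d$. All other bounds hold on every convex body.

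**Table 1.** Worst-case error in estimating $\max_aQ(s,a)$.

| Tail of $\lvert\text{error}\rvert/\sigma$ | Best operator | Best activation |
|---|---|---|
| $2e^{-t^\alpha}$, $\alpha>1$ | $\sigma d^{1/\alpha}$ | $\sigma d^{1/\alpha}$ |
| $2e^{-t}$ | between $\sigma d/\log^3(2d)$ and $\sigma d$ | $\sigma d$ |
| $2e^{-t^\alpha}$, $\alpha<1$ | between $\sigma d$ and $\sigma d\log^{1/\alpha}(2d)$ | $\sigma^\alpha d$ |
| $t^{-p}$, $p>1$ | between $\sigma d$ and $\sigma d^{1+\frac3{2p}}\log^{\frac1{2p}}(2d)$ | $d/\log(1/\sigma)$ |

The main contributions are these.

- We construct an operator, needing no knowledge of the noise, whose error stays nearly linear in $d$ for every $\alpha>0$ (Theorem 3).
- We prove lower bounds against all operators, which hold even when the entire critic is observed (Theorem 4).
- We determine the error of the best activation, and show that under heavy tails a good operator must use the locations of the values as well as their distribution (Theorems 1 and 2).

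Sections 2 and 3 cover earlier work and the model. Section 4 treats activations, Section 5 develops the new operator, and Section 6 addresses optimality. Section 7 lists what remains open.

## 2. Related Work

Thrun and Schwartz (1993) explained overestimation by modeling approximation errors as noise on finitely many actions. Aven's (1985) inequality, applied to this problem by van Hasselt (2013), allows dependence but grows with the number of actions. Russo and Zou (2016) and Jiao et al. (2017) bound selection bias by the information that a selection rule uses. Our softmax bound is a short combination of that idea with an inequality of Kalai and Vempala (2006).

Belloni et al. (2015) maximize a concave function to accuracy $O(d\tau)$ in polynomial time when the errors are bounded by $\tau$ *at all points simultaneously*. Risteski and Li (2016) give query lower bounds in that model. There the plain maximum is already accurate to $\tau$, so the factor $d$ is a computational cost. In our model the plain maximum can be useless, and the factor $d$ is a statistical cost.

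Bandit convex optimization assumes fresh noise at each query. Appendix A.3 transfers the method of Flaxman et al. (2005) to our model by a change of measure. The same transfer turns a bandit error $C_d/\sqrt T$ into an error of order $C_d\sigma$ under finite variance. The best coefficient we know is $d^{3/2}$ up to logarithms (Lattimore and György, 2023, for unconstrained Lipschitz functions). Our power of $d$ is smaller for all $\alpha$ and all $p>3$, but not for $p\le3$.

Several tools are borrowed. The temperature schedule comes from simulated annealing (Lovász and Vempala, 2006; Kalai and Vempala, 2006), and our use of isoperimetry resembles conductance arguments. The choice among scales follows Lepski (1990). The lower bound uses offset linear pieces as in Nemirovski (1994), and pairs of related instances in the spirit of Aaronson (2006).

The closest work is Lyu et al. (2021), whose operator we analyze. Their distance bound involves no critic error, and they do not compare against other possible operators in the minimax sense.

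## 3. Preliminaries

Fix a state and drop it from the notation. Let $\mathcal A\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $Q:\mathcal A\to[0,1]$ be continuous and concave, and put $V=\max Q$.

A *critic* is a jointly measurable random function $\hat Q:\mathcal A\to[0,1]$. The restriction on its range is harmless, because clipping reduces the error $\varepsilon=\hat Q-Q$.

**Condition 1.** For a scale $\sigma\in(0,1/2]$ and a non-increasing positive function $\Psi$,
$$\mathbb P(|\varepsilon(a)|>t\sigma)\le\Psi(t)\qquad\text{for every }a\in\mathcal A\text{ and }t>0 .$$

We call $\Psi(t)=2e^{-t^\alpha}$ an *$\alpha$-tail* and $\Psi(t)=t^{-p}$, with $p>1$, a *$p$-tail*.

An *operator* $\mathcal T$ maps the whole critic measurably to a number. It may depend on $\mathcal A$, $\Psi$ and $\sigma$. Its worst-case bias and error are
$$\mathcal B(\mathcal T)=\sup|\mathbb E\mathcal T(\hat Q)-V|\ \le\ \mathcal R(\mathcal T)=\sup\mathbb E|\mathcal T(\hat Q)-V|,$$
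where the suprema range over all $Q$ and all critics satisfying Condition 1. We bound $\mathcal R$ from above and $\mathcal B$ from below, so Table 1 applies to both.

For a non-decreasing $g:[0,1]\to(0,\infty)$, the generalized-activated weighting operator is
$$GA_g(\hat Q)=\frac{\int_{\mathcal A}g(\hat Q(a))\hat Q(a)\,da}{\int_{\mathcal A}g(\hat Q(a))\,da}.$$

We write $x\wedge y=\min(x,y)$ and use TV for total variation distance. Three published facts are needed.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A log-concave law on $\mathbb R$ with variance 1 has density at most 1, and mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).
- **(F3)** There is a universal $C_0\ge2$ with the following property (Klartag, 2023). Let $\pi$ be a log-concave law on $\mathbb R^n$, $n\ge2$, with nonsingular covariance $\Sigma$. Put $\mathcal E=\{\Sigma^{1/2}z:\|z\|_2\le1\}$ and $\psi_n=C_0\sqrt{\log n}$. Then every closed set $D$ and every $r>0$ satisfy
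$$\pi(D+r\mathcal E)-\pi(D)\ge\frac r{\psi_n}\min\{\pi(D),\,1-\pi(D+r\mathcal E)\}.$$

The last statement is Klartag's Cheeger inequality integrated over the radius.

## 4. Generalized-activated Weighting under Critic Errors

### 4.1 How accurate is softmax?

We start with the inequality of Kalai and Vempala, in its form for concave functions.

**Lemma 1.** Let $\phi(\lambda)=\log\int_{\mathcal A}e^{\lambda Q}$. Then $V-d/\lambda\le\phi'(\lambda)\le V$ for all $\lambda>0$.

*Proof.* The derivative is a weighted average of $Q$, which gives the upper bound. For $s\ge1$, shrink $\mathcal A$ by the factor $1/s$ about a maximizer. Concavity gives
$$\int e^{s\lambda(Q-V)}\ge s^{-d}\int e^{\lambda(Q-V)}.$$
Take logarithms and differentiate at $s=1$. ∎

**Theorem 1.** For a suitable $\beta$, the activation $g(x)=e^{\beta x}$ satisfies
$$\mathcal R(GA_g)\le\begin{cases}40\,\sigma d^{1/\alpha}&\text{for }\alpha\text{-tails with }\alpha\ge1,\\ 30\,\sigma^\alpha d&\text{for }\alpha\text{-tails with }\alpha\le1,\\ 35\,d/\log(1/\sigma)&\text{for }p\text{-tails.}\end{cases}$$

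*Proof.* Let $\hat\phi(\lambda)=\log\int e^{\lambda\hat Q}$ and $\Lambda(\lambda)=\log\sup_a\mathbb Ee^{\lambda|\varepsilon(a)|}$. Two applications of Jensen's inequality give
$$\mathbb E|\hat\phi(\lambda)-\phi(\lambda)|\le\mathbb E\log\int e^{\lambda|\varepsilon|}e^{\lambda Q-\phi(\lambda)}\le\Lambda(\lambda).$$
Since $\hat\phi$ is convex and $GA_g(\hat Q)=\hat\phi'(\beta)$,
$$\frac{\hat\phi(\beta)-\hat\phi(\beta/2)}{\beta/2}\le GA_g(\hat Q)\le\frac{\hat\phi(2\beta)-\hat\phi(\beta)}\beta .$$
Together with Lemma 1, this yields
$$\mathbb E|GA_g(\hat Q)-V|\le\frac{2d+5\Lambda(2\beta)}\beta .\tag{1}$$

For an $\alpha$-tail, $X=|\varepsilon(a)|/\sigma$ satisfies $\mathbb Ee^{X^\alpha/2}\le3$. There are three cases.

- If $\alpha\ge1$, take $\beta=d^{1-1/\alpha}/(4\sigma)$. From $y\le1+y^\alpha$ we get $2\beta|\varepsilon|\le(d+X^\alpha)/2$, so $\Lambda(2\beta)\le d/2+\log3$.
- If $\alpha\le1$, take $\beta=\sigma^{-\alpha}/4$. From $|\varepsilon|\le|\varepsilon|^\alpha$ we get $\Lambda(2\beta)\le\log3$.
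- For a $p$-tail, take $2\beta=\lambda=\frac12\log(1/\sigma)$. Then $\mathbb Ee^{\lambda|\varepsilon|}\le e+e^\lambda(\lambda\sigma)^p\le e+1$.

Substituting into (1) finishes the proof. ∎

### 4.2 Can another activation do better?

Call an operator *distributional* if it depends only on the distribution of $\hat Q(a)$ when $a$ is uniform on $\mathcal A$. Examples are all $GA_g$, log-sum-exp, quantiles and rank-based weights. An activation tuned to the observed distribution of values is also distributional.

**Theorem 2.** Put $q(H)=1\wedge\Psi(H/\sigma)$. The following hold on every convex body.

(a) Every activation satisfies
$$\mathcal B(GA_g)\ge\frac d{14d+4\log(1/q(1/2))}.$$

(b) Every distributional operator satisfies $\mathcal B(\mathcal T)\ge\frac16H\,q(H)^{1/d}$ for all $H\in(0,1]$.

*Proof.* Place the origin in the interior of $\mathcal A$ and let $\|\cdot\|$ be its gauge. For uniform $a$, the variable $U(a)=\|a\|^d$ is uniform on $[0,1]$.

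(a) Write $q=q(1/2)$ and $G=qg(1)/2$.

Suppose first that $G\ge4g(1/2)$. Take $Q\equiv1/2$ and draw $\omega$ uniformly from $[0,1]$. Set $\hat Q=1$ where $(U+\omega)\bmod1$ lies in $[0,q/2)$, and $\hat Q=0$ where it lies in $[q/2,q)$. Set $\hat Q=1/2$ elsewhere. Condition 1 holds, and for every $\omega$,
$$GA_g(\hat Q)-\frac12\ge\frac12\cdot\frac{G-g(1/2)}{G+g(1/2)}\ge\frac3{10}.$$

Otherwise $g(1)/g(1/2)<8/q$. Consider the error-free critics $\hat Q=Q=\frac12+h(1-\|a\|)$ for $h\in[\frac14,\frac12]$. The value $x=Q-\frac12$ has density proportional to $(h-x)^{d-1}$ on $[0,h]$. Hence
$$V-GA_g(Q)=\frac{d\,W(h)}{W'(h)},\qquad W(h)=\int_0^hg(\tfrac12+x)(h-x)^d\,dx .$$
Monotonicity of $g$ gives $W(1/2)/W(1/4)\le2^{d+4}/q$. By the mean value theorem, some $h$ has $W'(h)/W(h)\le14d+4\log(1/q)$.

(b) Write $q=q(H)$ and $k=1+\lceil1/q\rceil\le3/q$. Define
$$f_1(u)=H(1-u^{1/d}),\qquad f_0(u)=f_1(\max\{u,1/k\}).$$
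The functions $Q_i=f_i(U)$ are concave, and their maxima differ by $Hk^{-1/d}\ge Hq^{1/d}/3$.

Draw $I$ uniformly from $\{1,\dots,k-1\}$. When the truth is $Q_i$, let the critic equal $f_{1-i}(U-I/k)$ on the shell $I/k<U\le(I+1)/k$, and $Q_i$ elsewhere. At each action the error is at most $H$, and it is nonzero with probability at most $q$. So Condition 1 holds.

For every $I$, the two critics have the same distribution of values. The operator returns the same number for both, so one of its two biases is at least half the difference of the maxima. ∎

**Remark 1.** Part (b) gives $(1\wedge\sigma d^{1/\alpha})/(6e)$ for every $\alpha>0$, and $\sigma^{p/d}/6$ for $p$-tails. Together with part (a) and Theorem 1, it proves the last column of Table 1.

## 5. Bias Alleviation with the Concavity-certified Operator

### 5.1 Certification upon a single critic

A concave function can fit the critic closely around a false peak. We therefore require a candidate to fit the critic along the whole route from the uniform distribution to its own peak.

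Put $n=d+1$. For a continuous concave $F:\mathcal A\to[0,1]$, define its hypograph and a reference measure by
$$K_F=\{(a,t):a\in\mathcal A,\ t\le F(a)\},\qquad\nu_\beta(da\,dt)=e^{\beta t}\,da\,dt .$$
Let $Z_F(\beta)=\nu_\beta(K_F)$. Let $\pi_{F,\beta}$ be the normalized restriction of $\nu_\beta$ to $K_F$, and let $b$ be its barycenter. This law is log-concave, and its action marginal is the softmax distribution of $F$.

The test uses a slight dilation of the hypograph:
$$K_F^+=K_F+\tfrac1n(K_F-b),\qquad\mu_{F,\beta}(S)=\frac{\nu_\beta(K_F^+\cap(S\times\mathbb R))}{Z_F(\beta)}\quad(S\subset\mathcal A).$$
The dilation lets the test look just past any place where $F$ falls steeply.

Fix the parameters
$$L=\lceil4\sqrt n\rceil,\qquad\tau_j=2^{-j/L},\qquad\beta_j=\frac1{100\tau_j},\qquad\delta=\frac1{1000\,n\psi_n}.$$
Fix also a countable family $\mathcal D$ that is dense, in the uniform norm, among the continuous concave functions $\mathcal A\to[0,1]$.

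**Definition 1.** A candidate $F$ *passes level $j$* if
$$\mu_{F,\beta_j}\{a:|\hat Q(a)-F(a)|>\tau_j\}\le\delta .$$
Let $\mathcal D_j$ consist of the members of $\mathcal D$ that pass levels $0,\dots,j$. The *concavity-certified operator* is
$$CC(\hat Q)=\inf_{j:\,\mathcal D_j\ne\emptyset}\ \sup_{F\in\mathcal D_j}\ \max F .$$

Every candidate passes level 0, so the operator is well defined. It depends on neither $\sigma$ nor $\Psi$.

**Lemma 2.** For every candidate $F$:

1. Under $\pi_{F,\beta}$, the mean of $\max F-t$ is at most $n/\beta$.
2. $\mu_{F,\beta}(\mathcal A)\le e^2$.
3. $\mathrm{TV}(\pi_{F,\beta_j},\pi_{F,\beta_{j+1}})\le1/10$.

*Proof.* Given $a$, the variable $F(a)-t$ is exponential with mean $1/\beta$. So part 1 follows from Lemma 1.

The dilation has Jacobian $(1+1/n)^n\le e$. It sends $t$ to $t+(t-\bar t)/n$, where $\bar t$ is the mean height. By part 1 this is at most $t+1/\beta$, which proves part 2.

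For part 3, the set $\{(z,\beta):\beta>0,\ z\in\beta K_F\}$ is convex. By (F1), $\beta^nZ_F(\beta)=\nu_1(\beta K_F)$ is log-concave in $\beta$. Hence $\operatorname{Var}(t)=(\log Z_F)''\le n/\beta^2$. For every measurable set $S$,
$$\Big|\frac d{d\beta}\pi_{F,\beta}(S)\Big|=|\operatorname{Cov}(1_S,t)|\le\frac{\sqrt n}{2\beta}.$$
Integrating from $\beta_j$ to $\beta_{j+1}$ gives at most $\sqrt n\log2/(2L)<1/10$. ∎

The next lemma is the central step. It shows that two candidates that pass the same level cannot be moderately far apart.

**Lemma 3.** Suppose that $F$ and $F'$ pass level $j$. If $\mathrm{TV}(\pi_{F,\beta_j},\pi_{F',\beta_j})\le1/4$, then this distance is at most $1/20$.

*Proof.* Drop the subscripts, and use primes for objects that belong to $F'$. By symmetry assume $Z\ge Z'$. Then
$$\mathrm{TV}(\pi,\pi')=1-\nu(K\cap K')/Z=1-\pi(K').$$
Let $\mathcal E$ be the covariance ellipsoid of $\pi$.

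*Step 1: $K'-b'$ contains $\mathcal E/9$.* Let $\theta$ be a linear functional with variance 1 under $\pi$, and put $h=\sup_{z\in K'}\theta(z-b')$. By (F1) and (F2), the slab $\{0\le\theta(z-b')\le h\}$ has $\pi'$-mass at least $1/e$ and $\pi$-mass at most $h$. Thus $h\ge1/e-1/4>1/9$. Comparing support functions proves the claim.

*Step 2: a boundary layer has little mass.* Let $D$ and $D^+$ be the sets $K'$ and $K'^+$ translated upward by $2\tau$. By Step 1, $D+r\mathcal E\subset D^+$ for $r=1/(9n)$.

If $(a,t)\in K\setminus D$, then $F(a)>F'(a)+2\tau$. So at least one of the two candidates differs from the critic at $a$ by more than $\tau$. Both pass the test, $K\subset K^+$, and the translation multiplies $\nu$ by $e^{1/50}$. Therefore
$$\pi(D^+\setminus D)\le\delta+e^{1/50}\delta Z'/Z\le3\delta .$$

*Step 3: isoperimetry.* We have $\pi(D)\ge\pi(K')\ge3/4$. By (F3),
$$\min\{3/4,\,1-\pi(D+r\mathcal E)\}\le3\delta\psi_n/r=0.027 .$$
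Hence $\pi(D)\ge1-0.027-3\delta\ge0.97$. Translating $K\cap D$ downward by $2\tau$ puts it inside $K\cap K'$. Thus $\pi(K')\ge0.97e^{-1/50}>0.95$. ∎

**Theorem 3 (Certification controls the maximum).** Let $\hat Q$ be any critic, and put $P(s)=\sup_a\mathbb P(|\varepsilon(a)|>s)$. Put
$$\Gamma_d=e^2L/\delta=O\big(d^{3/2}\sqrt{\log(2d)}\big).$$
Then for every $\tau>0$,
$$\mathbb P\big(|CC(\hat Q)-V|>1000\,d\tau\big)\le\Gamma_d\sum_{i\ge0}P(2^i\tau).\tag{2}$$
Given $\tau$, one can also select an action $\hat a$ such that $Q(\hat a)\ge V-2000\,d\tau$, with the same bound on the probability of failure.

*Proof.* See Appendix A.1. ∎

**Remark 2.** The right side of (2) has the size of a union bound over about $d^{3/2}$ fixed actions. No smoothness or independence of the errors is used.

**Corollary 1.** On every convex body,
$$\mathcal R(CC)\le\begin{cases}C_\alpha\,\sigma d\log^{1/\alpha}(2d)&\text{for }\alpha\text{-tails},\\[2pt] 1000\,\dfrac{p+1}{p-1}\,\sigma d\,\Gamma_d^{1/p}&\text{for }p\text{-tails.}\end{cases}$$

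*Proof.* Integrating (2) gives, for every $t_0>0$,
$$\mathcal R(CC)\le1000\,d\sigma\Big(t_0+2\Gamma_d\int_{t_0}^\infty\Psi(t)\,dt\Big).$$
Take $t_0=(2\log\Gamma_d)^{1/\alpha}$ in the first case and $t_0=\Gamma_d^{1/p}$ in the second. ∎

### 5.2 Certification upon several critics

**Corollary 2.** Suppose that $M\ge\max\{2,\log d\}$ independent critics each have mean squared error at most $\sigma^2$ at every action. Then $CC$, applied to their pointwise median, has expected absolute error at most $Cd\sigma$ for a universal constant $C$.

*Proof.* If the median errs by more than $t\sigma$, so do at least $M/2$ of the critics. By Chebyshev's inequality and a union bound, this has probability at most $(2/t)^M$. Apply Corollary 1 with $p=M$ and scale $2\sigma$, noting that $\Gamma_d^{1/M}$ is bounded. The claim is trivial if $2\sigma>1/2$. ∎

## 6. Optimality

### 6.1 Can any operator do better?

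**Theorem 4 (Lower bound).** On $\mathcal A=[-1,1]^d$, every operator satisfies
$$\mathcal B(\mathcal T)\ge\begin{cases}c_\alpha\,(1\wedge\sigma d^{1/\alpha})&\text{for }\alpha>1,\\ c\,\big(1\wedge\sigma d/\log^3(2d)\big)&\text{for }\alpha=1,\\ c_\alpha\,(1\wedge\sigma d)&\text{for }\alpha<1,\\ c_p\,(1\wedge\sigma d)&\text{for }p\text{-tails.}\end{cases}$$
The constants are positive. The same bounds, halved, hold for $\mathcal R(\mathcal T)$ even if the errors are required to be symmetric, so that the critic is unbiased.

*Proof.* See Appendix A.2. ∎

**Remark 3.** The proof builds a single critic from two concave functions with different maxima. At each action, the critic shows the function with which that action is more strongly correlated. The two functions differ greatly only at actions where this comparison is very reliable.

### 6.2 How much mean squared error can be tolerated?

**Theorem 5.** Let $\mathcal A=[-1,1]^d$, and replace Condition 1 by $\sup_a\mathbb E\varepsilon(a)^2\le\sigma^2$, where $\sigma\le1/2$. With universal constants,
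$$c\,(1\wedge d\sigma)\le\inf_{\mathcal T}\mathcal R(\mathcal T)\le C\sqrt{d\sigma},\qquad\inf_g\mathcal R(GA_g)\asymp1\wedge\frac d{\log(1/\sigma)} .$$
In particular, along any sequence of pairs $(d,\sigma)$, the minimax error tends to zero if and only if $d\sigma\to0$.

*Proof.* See Appendix A.3. ∎

## 7. Conclusion

For concave action values, exponential tails mark the limit of value activation. With lighter tails, softmax is minimax optimal on the cube up to constants. With heavier $\alpha$-tails, every activation deteriorates, while the minimax error stays at $\sigma d$ up to logarithms.

Several questions remain open. The logarithmic gaps for $\alpha\le1$ are not closed. For a fixed $p$-tail, we have not determined the exact power of $d$ in the bound that is linear in $\sigma$. We conjecture that it is 1 for $p>2$. We give no efficient implementation of the certified operator, and we do not analyze how its errors propagate through repeated backups.

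## Appendix A. Omitted proofs

### A.1 Proof of Theorem 3

**Certified candidates agree.** Let $F,F'\in\mathcal D_j$. Both hypographs lie between $\mathcal A\times(-\infty,0]$ and $\mathcal A\times(-\infty,1]$. So at $\beta_0=1/100$ their laws are within distance $1/100$.

If the distance is at most $1/20$ at level $i<j$, Lemma 2 makes it at most $1/4$ at level $i+1$. Lemma 3 then brings it back to $1/20$. By induction,
$$\mathrm{TV}(\pi_{F,\beta_j},\pi_{F',\beta_j})\le1/20 .\tag{3}$$

By Lemma 2 and Markov's inequality, the set $\{t\ge\max F-2n/\beta_j\}$ has $\pi_{F,\beta_j}$-mass at least $1/2$. By (3) it meets $K_{F'}$. Exchanging the roles of $F$ and $F'$ gives
$$|\max F-\max F'|\le200\,n\tau_j .\tag{4}$$

Similarly, the closed convex set $S=K_F\cap\{t\ge\max F-4n/\beta_j\}$ has $\pi_{F',\beta_j}$-mass at least $3/4-1/20>1-1/e$. It therefore contains the barycenter of $\pi_{F',\beta_j}$, since a separating hyperplane would contradict (F2). The action component $a'$ of that barycenter thus satisfies
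$$F(a')\ge\max F-400\,n\tau_j .\tag{5}$$

**A candidate near the truth is certified.** The theorem is trivial for $\tau>1/2$. Otherwise let $j$ be the largest index with $\tau_j\ge2\tau$. Since $L\ge6$, we have $\tau_j\le9\tau/4$.

Fix $F\in\mathcal D$ with $\|F-Q\|_\infty\le\tau$. The measures $\mu_{F,\beta_i}$ do not depend on the critic. By Fubini's theorem, Markov's inequality and Lemma 2, $F$ fails level $i\le j$ with probability at most $e^2P(\tau_i/2)/\delta$. Since $\tau_{j-l}/2\ge2^{\lfloor l/L\rfloor}\tau$,
$$\mathbb P(F\notin\mathcal D_j)\le\Gamma_d\sum_{i\ge0}P(2^i\tau).$$

Suppose that $F\in\mathcal D_j$. The sets $\mathcal D_i$ are nested, so (4) gives
$$|CC(\hat Q)-V|\le450\,n\tau+\tau\le1000\,d\tau .$$
For the action, take $\hat a=a'$, with $F'$ the first member of $\mathcal D_j$ in a fixed enumeration. By (5), $V-Q(\hat a)\le900\,n\tau+2\tau\le2000\,d\tau$. ∎

### A.2 Proof of Theorem 4

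For $d<64$, take the critic $\hat Q\equiv1/2$ and the two truths $1/2$ and $1/2+c\sigma$, with $c$ small enough for Condition 1. Now assume $d\ge64$.

**The two families.** Put $m=\lfloor\log_2d\rfloor-5$. For $1\le j\le m$, define
$$w_j=\frac15\Big(\frac1{j^2}+\frac1m+\frac1{(m+1-j)^2}\Big),\qquad N_j=\lfloor2^{-j}w_jd\rfloor,\qquad\theta_j=\frac{w_j}4 .$$
Then $\sum_jw_j<1$. With $i=m+1-j$, we have $2^{-j}w_jd\ge32\cdot2^{i-1}/(5i^2)>1$. Hence $N_j\ge2^{-j-1}w_jd$.

Choose disjoint blocks of coordinates $I_j$ with $|I_j|=2^jN_j\le w_jd$. For $v\in\{\pm1\}^d$, set
$$\ell_j^v(a)=\frac1{|I_j|}\sum_{i\in I_j}v_ia_i,\qquad o_j=\theta_j+2\sum_{i<j}\theta_i\le\frac12,$$
$$F_v=\min_j(\ell_j^v-o_j),\qquad G_v=\min\{F_v,0\}.$$
These functions are concave and take values in $[-3/2,1]$. Evaluating at $a=v$ shows that $\max F_v=1-o_m\ge1/2$ and $\max G_v=0$.

**The common critic.** Draw $v$ uniformly. Obtain $v'$ by flipping a uniformly random set of $N_j$ coordinates in each block $I_j$. The pair $(v,v')$ is exchangeable.

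At an action $a$, let $J$ be the least $j$ with $\max\{|\ell_j^v(a)|,|\ell_j^{v'}(a)|\}>\theta_j$. Let $J=m+1$ if there is no such $j$. Define
$$H(a)=\begin{cases}F_v(a)&\text{if }J\le m\text{ and }|\ell_J^v(a)|>|\ell_J^{v'}(a)|,\\ G_{v'}(a)&\text{otherwise.}\end{cases}$$
We show that $H$ is an accurate critic for $F_v$ given $v$, and also for $G_{v'}$ given $v'$.

**The size of an error.** We claim that
$$|F_v(a)-G_{v'}(a)|\le2^{3-J}.\tag{6}$$
For $J=1$ this follows from the range of the functions. Let $J\ge2$. For every $j<J$, and for both $v$ and $v'$, the $j$th piece lies in
$$\Big[-2\sum_{i\le j}\theta_i,\ -2\sum_{i<j}\theta_i\Big].$$
So piece $J-1$ is at most 0, and it is at most each earlier piece. Both functions in (6) are therefore minima over $j\ge J-1$. Since $|\ell_j^v-\ell_j^{v'}|\le2^{1-j}$, the claim follows.

**The probability of an error.** Fix $v$, $a$ and $j$, and write $x=\ell_j^v(a)$ and $y=\ell_j^{v'}(a)$. Let $z$ be the average of $v_ia_i$ over the flipped coordinates of $I_j$. Then
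$$y=(1-2^{1-j})x+2^{1-j}(x-z).$$
If $|y|\ge|x|$ and $|y|>\theta_j$, it follows that $|x-z|\ge|y|>\theta_j$. Hoeffding's (1963) inequality for sampling without replacement gives
$$\mathbb P\big(|y|\ge|x|,\ |y|>\theta_j\mid v\big)\le2e^{-N_j\theta_j^2/2}\le2e^{-u_j},\qquad u_j=2^{-j-6}w_j^3d .\tag{7}$$

If $J=j\le m$ and $H(a)\ne F_v(a)$, the event in (7) occurs. If $J=j\le m$ and $H(a)\ne G_{v'}(a)$, the same event occurs with $v$ and $v'$ exchanged.

**The tail.** Let $\xi$ denote either $H(a)-F_v(a)$ given $v$, or $H(a)-G_{v'}(a)$ given $v'$. Put
$$s=\max\Big\{2^{2-m},\ \max_{j\le m}2^{3-j}u_j^{-1/\alpha}\Big\}.$$
Let $t\ge1$. By (6), the event $|\xi|>ts$ forces $J\le m$ and $2^{3-J}>ts$. Since $u_j\ge(2^{3-j}/s)^\alpha$, inequality (7) gives
$$\mathbb P(|\xi|>ts)\le2\sum_{l\ge0}e^{-(2^lt)^\alpha}\le A_\alpha e^{-t^\alpha}.$$
Taking $A_\alpha\ge e$ makes the final bound valid for all $t>0$. Put $\kappa=(\log_2A_\alpha)^{1/\alpha}$. Since $1\wedge x\le x^{1/\kappa^\alpha}$, we obtain
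$$\mathbb P(|\xi|>t\kappa s)\le2e^{-t^\alpha}\qquad(t>0).$$

To bound $s$, note that $2^{2-m}\le256/d$ and
$$2^{3-j}u_j^{-1/\alpha}=8\,(64/d)^{1/\alpha}\,2^{-j(1-1/\alpha)}\,w_j^{-3/\alpha}.$$

- For $\alpha>1$, use $w_j\ge1/(5j^2)$ to get $s\le C_\alpha d^{-1/\alpha}$.
- For $\alpha=1$, use $w_j\ge1/(5m)$ to get $s\le C\log^3(2d)/d$.
- For $\alpha<1$, put $i=m+1-j$, and use $w_j\ge1/(5i^2)$ and $2^j\le d\,2^{-i}$ to get $s\le C_\alpha/d$.

**Conclusion.** Put $\Delta=\frac18\wedge\frac\sigma{\kappa s}$. The critic $\frac12+\Delta H$ satisfies Condition 1 for the truth $\frac12+\Delta F_v$ given $v$. It also satisfies it for the truth $\frac12+\Delta G_{v'}$ given $v'$.

The operator's expected output, averaged over $v$, equals its expected output averaged over $v'$. The maxima in the two families differ by at least $\Delta/2$. So some instance has bias at least $\Delta/4$.

A $\frac12$-tail at scale $c_p\sigma$ is a $p$-tail at scale $\sigma$, which gives the last case of the theorem.

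Finally, multiply each error function by an independent random sign. The critic stays in $[0,1]$ because $\Delta\le1/8$, and it is unchanged with probability $1/2$. Thus $\mathcal R(\mathcal T)\ge\Delta/8$ for symmetric errors. ∎

### A.3 Proof of Theorem 5

A $\frac12$-tail at scale $c\sigma$ has second moment at most $\sigma^2$. So the lower bound follows from Theorem 4.

The mean squared error condition implies the $p$-tail with $p=2$. Conversely, the instances in the proof of Theorem 2(a) with $p=2$ satisfy that condition. Theorems 1 and 2 therefore give the statement about activations.

It remains to prove the upper bound $C\sqrt{d\sigma}$.

**An auxiliary procedure.** Let $T=4^k\ge d^2$ and $\lambda=(d/\sqrt T)^{1/2}$. Start at $x_1=0$. At each step $i\le T$, draw $u_i$ from the density $\prod_l\cos^2(\pi u_l/2)$ on the cube, and draw $\zeta_i\sim N(0,1)$. Set
$$a_i=(1-\lambda)x_i+\lambda u_i,\qquad Y_i=\hat Q(a_i)+\zeta_i,\qquad g_i=\frac{1-\lambda}\lambda\,\pi\tan(\pi u_i/2)\,Y_i,$$
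with the tangent taken coordinatewise. Let $x_{i+1}$ be the projection of $x_i+\lambda g_i/(\pi\sqrt{2T})$ onto the cube. The output is the mean $\bar Y$.

**With an exact critic.** Suppose that $\hat Q=Q$. Then $g_i$ is an unbiased gradient at $x_i$ of the concave function $f(x)=\mathbb E\,Q((1-\lambda)x+\lambda u)$. Also $\mathbb E\|g_i\|_2^2\le2\pi^2d/\lambda^2$ and $V-\lambda\le\max f\le V$. The standard bound for projected stochastic gradient ascent gives
$$\mathbb E\Big[\max f-\frac1T\sum_if(x_i)\Big]\le\frac{\sqrt2\,\pi d}{\lambda\sqrt T}.$$
The variables $Y_i-f(x_i)$ are martingale differences with second moment at most 2. Hence $\mathbb E|\bar Y-V|\le7\lambda$, and $|\bar Y-V|\le70\lambda$ with probability at least $0.9$.

**With an inexact critic.** Fix $\hat Q$. The relative entropy of the exact run with respect to the run on $\hat Q$ is $\frac12\sum_i\mathbb E\,\varepsilon(a_i)^2$, where the $a_i$ come from the exact run. Their law does not depend on $\hat Q$. So the mean of this relative entropy over the critic is at most $T\sigma^2/2$.

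Except with probability $4T\sigma^2$, it is therefore at most $1/8$. Pinsker's inequality then puts the two runs within total variation $1/4$. In that case the smallest median $m_k$ of $\bar Y$, given $\hat Q$, lies within $r_k=70\sqrt{d/2^k}$ of $V$.

**Combining scales.** Starting from $[0,1]$, intersect successively with the intervals $[m_k-r_k,m_k+r_k]$. Return the smallest point common to all the nonempty intersections.

If $V$ lies in all the intervals up to index $k$, the error is at most $2r_k$. This fails with probability at most $\frac{16}3\,4^k\sigma^2$. The error therefore exceeds $y$ with probability at most $Cd^2\sigma^2/y^4$. Integrating over $y$ gives $C\sqrt{d\sigma}$. ∎
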